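\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Bh}{\widehat{B}}
\newcommand{\Sh}{\widehat{\Sigma}}
\newcommand{\bmin}{b^*_{\min}}
\newcommand{\Cmin}{C_{\min}}
\newcommand{\Cmax}{C_{\max}}
\newcommand{\Dmax}{D_{\max}}
\newcommand{\bone}[1]{\|#1\|_{\ell_1/\ell_2}}
\newcommand{\binf}[1]{\|#1\|_{\ell_\infty/\ell_2}}

\title{A short proof of the support union threshold\\ in multivariate regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Obozinski, Wainwright and Jordan showed that, under Gaussian design, the
multivariate group Lasso finds the $s$ nonzero rows of a $p\times K$ matrix
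$B^*$ at a sample size proportional to $\psi(B^*)\log(p-s)$, where $\psi$ is
their sparsity-overlap function. We give a short proof of their achievability
theorem and of its converse. For achievability, we write down an artificial
response whose solution is known exactly, and use the fact that the residual is
a $1$-Lipschitz function of the response. This replaces the perturbation
analysis of the random dual matrix. For the converse, the Cauchy--Schwarz
inequality replaces all random matrix theory, and the threshold improves by a
factor $(2-\gamma)^2$, where $\gamma$ is the irrepresentability parameter. The
original proof that there are no false inclusions uses a lower bound on the
signal that is missing from its statement. We show that the claim can fail
without this bound, and prove a version that holds for every $B^*$.
\end{abstract}

\section{Introduction}

When several responses depend on the same few covariates, one may hope to
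identify those covariates from fewer samples by fitting the regressions
together. The standard model is
\begin{equation}\label{model}
Y=XB^*+W,
\end{equation}
with design $X\in\R^{n\times p}$, noise $W\in\R^{n\times K}$ and coefficients
$B^*\in\R^{p\times K}$. The set $S$ of nonzero rows of $B^*$, of size $s$, is
called the \emph{support union}. It is commonly estimated by the row support of
the \emph{multivariate group Lasso}
\begin{equation}\label{gl}
\Bh\in\arg\min_{B\in\R^{p\times K}}
\Bigl\{\frac1{2n}\|Y-XB\|_F^2+\lambda\bone{B}\Bigr\},
\end{equation}
where $\bone{B}$ is the sum of the Euclidean norms of the rows.
\citet{OWJ}, hereafter OWJ, determined the sample size that this method needs.
Their Theorem~1 gives a sufficient condition and their Theorem~2 a necessary
one, and the two meet for the standard Gaussian ensemble. This paper gives
simpler proofs of both.

\subsection{Primal--dual witnesses}

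The proof of OWJ follows the witness method of \citet{W09}: solve \eqref{gl}
using only the columns in $S$, and then check optimality at the other columns.
For $K=1$, the dual variable on $S$ is a fixed sign vector whenever signed
recovery succeeds. For $K>1$, it is a random matrix that depends on the design
and has no closed form, and this is the main difficulty. OWJ bound the
estimation error and deduce that the dual matrix is close to a deterministic
one. They then carry this approximation through a three-term decomposition by
conditional expectations, and through a concentration argument for a random
$K\times K$ matrix around an inverse Wishart mean. Their converse reuses this
analysis, after a separate reduction to the case $s/n\to0$. \citet{WLX} adapt
the same scheme to designs that vary across the responses. \citet{CR} give a
short argument for noiseless block-sparse recovery, but there the dual variable
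on the support is deterministic, so the difficulty does not arise.

\subsection{Our results}

We keep the restricted problem, but study its \emph{residual} $R$. The
optimality conditions outside $S$ are governed by the spectral norm of $R$. To
compute this norm, we construct a response $Y_0$ for which the population
solution solves the sample problem exactly, with an explicit residual $R_0$. The
inequality $\|R-R_0\|_F\le\|Y-Y_0\|_F$ then gives the answer in a few lines
(Lemma~\ref{lem:plant}). In the achievability proof, the random dual matrix is
never approximated, and the exclusion of irrelevant rows does not depend on an
error bound. The converse needs only a lower bound on the norm of $R$, which
comes from testing against one fixed vector.

Several ingredients are borrowed. The Lipschitz property of the residual is
classical; see \citet{TT} for the Lasso, and \citet{WWY}, who use it to discard
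covariates in computation. The matrix $R_0$ has the form of the least-squares
certificate of \citet{Fuchs} and \citet{CR}. The Lasso has been compared with
its population version by \citet{JM}, for signed supports, and by \citet{vdG},
for prediction error. The latter comparison is the closest precedent that we
know for Lemma~\ref{lem:plant}. From OWJ we retain the conditioning on
$(X_S,W)$, the error decomposition in Section~\ref{sec:incl}, and the use of
Gaussian comparison and concentration in Lemma~\ref{lem:fail}. No lemma of OWJ
is assumed.

Section~\ref{sec:main} states the theorems, and Sections~\ref{sec:one}
and~\ref{sec:two} prove them. Appendix~\ref{app:facts} lists the four standard
Gaussian facts (F1)--(F4) that we use. Appendix~\ref{app:ex} contains
counterexamples concerning the hypotheses, and is not needed for the proofs.

\subsection{Notation}

We write $\|\cdot\|_2$ for the Euclidean norm of a vector and the spectral norm
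of a matrix. The Frobenius norm and inner product are $\|\cdot\|_F$ and
$\langle\cdot,\cdot\rangle$. For a matrix $M$, the largest Euclidean norm of a
row is $\binf{M}$, and the largest $\ell_1$ norm of a row is $\|M\|_\infty$.
The triangle inequality gives $\binf{MN}\le\|M\|_\infty\binf{N}$. If $M$ has
$K$ columns, then $\|M\|_2\le\|M\|_F\le\sqrt K\|M\|_2$.

\section{Main results and some consequences}\label{sec:main}

Throughout, the rows of $X$ are i.i.d.\ $N(0,\Sigma)$ with $\Sigma\succ0$, and
$W$ is independent of $X$ with i.i.d.\ $N(0,\sigma^2)$ entries. We put $m=p-s$
and consider sequences of problems with $n,m\to\infty$, where $K$ and $\sigma$
are fixed.

\subsection{Notation and assumptions}

Let $A=\Sigma_{SS}$. The assumptions of OWJ, with fixed positive constants,
are:
\begin{itemize}
\item[(A1)] the eigenvalues of $A$ lie in $[\Cmin,\Cmax]$;
\item[(A2)] $\|\Sigma_{S^cS}A^{-1}\|_\infty\le1-\gamma$;
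\item[(A3)] $\|A^{-1}\|_\infty\le\Dmax$.
\end{itemize}
For the conditional covariance
$Q=\Sigma_{S^cS^c}-\Sigma_{S^cS}A^{-1}\Sigma_{SS^c}$, set
\[
\rho_u=\max_jQ_{jj},\qquad
\rho_\ell=\tfrac12\min_{i\ne j}\,(Q_{ii}+Q_{jj}-2Q_{ij}).
\]
Let $\beta_i^*$ be the rows of $B^*$, let $\bmin=\min_{i\in S}\|\beta^*_i\|_2$,
and let $Z^*\in\R^{s\times K}$ have rows $\beta_i^*/\|\beta_i^*\|_2$, $i\in S$.
The sparsity-overlap function and the rescaled sample size are
\[
\psi=\psi(B^*)=\|Z^{*T}A^{-1}Z^*\|_2,\qquad \theta=\frac{n}{2\psi\log m}.
\]
We also need the population solution and its dual matrix,
\begin{equation}\label{pop}
\bar B=\arg\min_{B\in\R^{s\times K}}
\bigl\{\tfrac12\|A^{1/2}(B-B^*_S)\|_F^2+\lambda\bone{B}\bigr\},\qquad
\bar Z=A(B_S^*-\bar B)/\lambda .
\end{equation}
Both are deterministic, and $\bar Z\in\partial\bone{\bar B}$ by optimality. Put
\[
\psi_\lambda=\|\bar Z^TA^{-1}\bar Z\|_2 .
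\]

For the first theorem we take $\lambda=\sqrt{f(p)\log p/n}$, where
$f(p)\to\infty$. We also assume, as the proof in OWJ does, that
\begin{equation}\label{conv}
\rho_u=O(1)\qquad\text{and}\qquad s/n\to0 .
\end{equation}

\begin{theorem}\label{thm:one}
Assume \textup{(A1)--(A3)} and \eqref{conv}, take $\lambda$ as above, and
suppose that for a fixed $\nu>0$,
\begin{equation}\label{upper}
\frac{n}{2\psi\log m}>(1+\nu)\frac{\rho_u}{\gamma^2}.
\end{equation}
Then for all large $n$, the following hold with probability at least
\begin{equation}\label{prob}
1-3e^{-s/2}-(4/s)^{K/2}-(3+4/\nu)^{K/2}\,m^{-\nu/2}.
\end{equation}
\begin{itemize}
\item[\textup{(a)}] Provided that $\psi_\lambda\le(1+o(1))\psi$, problem
\eqref{gl} has a unique solution $\Bh$, its row support is contained in $S$,
and
\begin{equation}\label{err}
\binf{\Bh-B^*}\le\rho_n:=
\sigma\sqrt{\frac{8K\log s}{\Cmin n}}+\lambda\Dmax
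+\frac{6\lambda}{\Cmin}\sqrt{\frac{s^2}{n}} .
\end{equation}
\item[\textup{(b)}] If $\rho_n/\bmin\to0$, then the proviso in \textup{(a)}
holds automatically, and the row support of $\Bh$ equals $S$.
\end{itemize}
If \eqref{upper} is assumed with $\psi_\lambda$ in place of $\psi$, then
\textup{(a)} holds for every $B^*$, with no proviso.
\end{theorem}

\begin{theorem}\label{thm:two}
Assume \textup{(A1)}, let $\nu\in(0,1)$, and suppose that
$\theta<(1-\nu)\rho_\ell$. Put
$\varepsilon=\frac{\nu}{16}\sqrt{\Cmin/(K\Cmax)}$. For every $\lambda>0$ and
all $m\ge m_0(\nu)$, with probability at least
\[
1-\exp\Bigl(-\frac{\nu^2n}{128}\Bigr)
-\exp\Bigl(-\frac{\nu^2\rho_\ell}{64\rho_u}\log m\Bigr),
\]
no solution of \eqref{gl} both has row support contained in $S$ and satisfies
$\binf{\Bh-B^*}\le\varepsilon\bmin$.
\end{theorem}

For $\Sigma=I$ we have $\gamma=\rho_u=\rho_\ell=1$, so the two theorems give
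the sharp threshold $\theta=1$.

\subsection{Relation to the original statements}

Theorem~\ref{thm:one} has the threshold and the error bound of OWJ, whose bound
is written for $\sigma=1$. The probability \eqref{prob} is at least
$1-c_2e^{-c_3K\log s}-c_0e^{-c_1\log m}$, as in their statement, with constants
depending only on $K$ and $\nu$. Our statement makes explicit two sets of
conditions that their proof uses. The theorem is false if either is simply
omitted.

The first is the proviso in (a). OWJ state (a) for all $B^*$, but their
Sections~3.2.2 and~3.2.3 invoke the hypothesis $\rho_n/\bmin\to0$ of (b). Our
proviso is weaker than that hypothesis. By Lemma~\ref{lem:psi} below, it holds
whenever $\lambda/\bmin\to0$, and it holds for every $B^*$ when $K=1$ or $A$ is
diagonal. Example~\ref{ex:small} shows that (a) can fail without it.

The second is \eqref{conv}. OWJ use $\rho_u\le\Cmax$ in their Section~3.2.3 and
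$s/n\to0$ in their Lemma~4. By Lemma~\ref{lem:psi}(a), the condition $s/n\to0$
follows from \eqref{upper} whenever $\rho_u\log m\to\infty$.
Example~\ref{ex:conv} shows that neither half of \eqref{conv} can be dropped.

Theorem~\ref{thm:two} strengthens the converse of OWJ. They assume (A2), a
lower bound on $\bmin$, and $\theta<(1-\nu)\theta_\ell$ with
$\theta_\ell=\rho_\ell/(2-\gamma)^2\le\rho_\ell$, and they rule out an error of
order $o(\bmin)$. For bounded $\rho_u$, our failure probability is at most
their $c_0\exp\{-c_1\min(Kn/s,\frac{\theta_\ell}2\log m)\}$.

\subsection{The population sparsity-overlap}

A matrix $Z$ lies in $\partial\bone{B}$ exactly when the rows of $Z$ and $B$
satisfy $\|z_i\|_2\le1$ and $\beta_i=\|\beta_i\|_2z_i$. For such a pair in
$\R^{s\times K}$ we have
$\|\beta_i^*\|_2(z_i-z_i^*)
=(\|\beta^*_i\|_2-\|\beta_i\|_2)z_i+(\beta_i-\beta_i^*)$, and therefore
\begin{equation}\label{dir}
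\|Z-Z^*\|_F\le2\|B-B_S^*\|_F/\bmin .
\end{equation}
Write $T^*=A^{-1/2}Z^*$ and $T=A^{-1/2}\bar Z$, so that
\[
\psi=\|T^*\|_2^2,\qquad\psi_\lambda=\|T\|_2^2,\qquad
B_S^*-\bar B=\lambda A^{-1/2}T .
\]

\begin{lemma}\label{lem:psi}
Under \textup{(A1)}:
\textup{(a)} $\psi\ge s/(K\Cmax)$;
\textup{(b)} if $\lambda/\bmin\to0$, then $\psi_\lambda/\psi\to1$;
\textup{(c)} if $K=1$ or $A$ is diagonal, then $\psi_\lambda\le\psi$.
\end{lemma}

\begin{proof}
(a) We have $K\psi\ge\|T^*\|_F^2\ge s/\Cmax$.

(b) By \eqref{dir},
$\|T-T^*\|_2\le2\lambda\|T\|_F/(\Cmin\bmin)=o(\|T\|_2)$.

(c) Subdifferentials are monotone, so
$0\le\langle Z^*-\bar Z,B_S^*-\bar B\rangle=\lambda\langle T^*-T,T\rangle$.
Hence $\|T\|_F\le\|T^*\|_F$, which settles the case $K=1$. If $A$ is diagonal,
\eqref{pop} decouples over the rows and gives $\bar z_i=t_iz_i^*$ with
$t_i=\min(1,A_{ii}\|\beta_i^*\|_2/\lambda)$. Then
$T=\operatorname{diag}(t_i)\,T^*$, so $\|T\|_2\le\|T^*\|_2$.
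\end{proof}

\section{Proof of Theorem~\ref{thm:one}}\label{sec:one}

\subsection{High-level proof outline}

Consider \eqref{gl} with an arbitrary design $D$ in place of $X$. Solutions
exist by coercivity. A matrix $B$ is a solution if and only if its residual
$R=Y-DB$ satisfies
\begin{equation}\label{kkt}
D^TR/(\lambda n)\in\partial\bone{B}.
\end{equation}
Let $B,B'$ be solutions for responses $Y,Y'$, with residuals $R,R'$.
Monotonicity of the subdifferential gives
$0\le\langle R-R',D(B-B')\rangle=\langle R-R',Y-Y'\rangle-\|R-R'\|_F^2$, and so
\begin{equation}\label{lip}
\|R-R'\|_F\le\|Y-Y'\|_F .
\end{equation}
In particular, all solutions for a given response have the same residual.

From now on, $\Bh_S$ is a solution of the \emph{restricted problem}, in which
$D=X_S$, and
\[
R=Y-X_S\Bh_S,\qquad Z=\frac{X^TR}{\lambda n},\qquad
r=\frac{\|R\|_2}{\lambda\sqrt n}.
\]
The residual $R$ depends only on $(X_S,W)$, and $Z_S\in\partial\bone{\Bh_S}$.

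\begin{lemma}\label{lem:wit}
\textup{(a)} If $X_S$ has rank $s$ and $\binf{Z_{S^c}}<1$, then $\Bh_S$,
extended by zero rows, is the unique solution of \eqref{gl}.
\textup{(b)} If a solution of \eqref{gl} has row support contained in $S$, then
its residual is $R$ and $\binf{Z_{S^c}}\le1$.
\end{lemma}

\begin{proof}
(a) The extended matrix satisfies \eqref{kkt} with $D=X$. Any other solution
has the same residual, so by \eqref{kkt} it vanishes outside $S$. It then
agrees with $\Bh_S$ because $X_S$ is injective. (b) Such a solution also solves
the restricted problem, so its residual is $R$. Now apply \eqref{kkt} with
$D=X$.
\end{proof}

Gaussian regression gives $X_{S^c}=X_SA^{-1}\Sigma_{SS^c}+E$, where $E$ has
i.i.d.\ $N(0,Q)$ rows and is independent of $(X_S,W)$. Hence
\begin{equation}\label{split}
Z_{S^c}=\Sigma_{S^cS}A^{-1}Z_S+\frac{E^TR}{\lambda n}.
\end{equation}
Given $(X_S,W)$, the first term is constant and the second is Gaussian, on the
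scale $r/\sqrt n$. We compute $r$, apply a union bound to \eqref{split}, and
finally bound the error on $S$.

\subsection{Analysis of the residual}

Let $G=X_SA^{-1/2}/\sqrt n$, which has i.i.d.\ $N(0,1/n)$ entries. Put
$\delta=2\sqrt{s/n}$, and take $n$ so large that $\delta\le1/5$. Define the
events
\[
\mathcal G=\{\text{all $s$ singular values of $G$ lie in }[1-\delta,1+\delta]\},
\qquad
\mathcal W=\{\|W\|_F\le2\sigma\sqrt{nK}\}.
\]
By (F1) and (F2), both hold with probability at least
$1-2e^{-s/2}-e^{-nK/2}\ge1-3e^{-s/2}$.

\begin{lemma}\label{lem:plant}
On $\mathcal G\cap\mathcal W$, we have
$\bigl|r-\sqrt{\psi_\lambda}\bigr|\le
4\delta\sqrt{K\psi_\lambda}+2\sigma\sqrt K/\lambda$.
\end{lemma}

\begin{proof}
Let $H=G(G^TG)^{-1}$, and define
\[
R_0=\lambda\sqrt n\,HT,\qquad Y_0=X_S\bar B+R_0 .
\]
Since $G^TH=I$, we have
$X_S^TR_0/(\lambda n)=A^{1/2}T=\bar Z\in\partial\bone{\bar B}$. By \eqref{kkt},
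$\bar B$ solves the restricted problem for the response $Y_0$, with residual
$R_0$. Moreover $X_S(B_S^*-\bar B)=\lambda\sqrt n\,GT$, so \eqref{lip} gives
\[
\|R-R_0\|_F\le\|Y-Y_0\|_F=\|\lambda\sqrt n\,(G-H)T+W\|_F .
\]
The matrix $H$ has the same singular vectors as $G$ and the reciprocal singular
values, which lie within $5\delta/4$ of $1$. Thus $\|G-H\|_2\le9\delta/4$, and
\[
\bigl|r-\|HT\|_2\bigr|\le\tfrac94\delta\sqrt K\,\|T\|_2+2\sigma\sqrt K/\lambda,
\qquad
\bigl|\|HT\|_2-\|T\|_2\bigr|\le\tfrac54\delta\|T\|_2 .
\]
Add these inequalities and recall that $\|T\|_2=\sqrt{\psi_\lambda}$.
\end{proof}

Since $\delta\to0$ and $\lambda^{-2}=o(n/\log m)$, the lemma shows that,
uniformly on $\mathcal G\cap\mathcal W$,
\begin{equation}\label{rasym}
r=(1+o(1))\sqrt{\psi_\lambda}+o\bigl(\sqrt{n/\log m}\bigr).
\end{equation}

\subsection{Exclusion of the rows outside the support}

Under either form of the hypothesis for part (a), we have
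$\rho_u\psi_\lambda\le(1+o(1))\gamma^2n/[2(1+\nu)\log m]$. Because $\rho_u$ is
bounded, \eqref{rasym} gives the same bound for $\rho_ur^2$. So for large $n$,
on $\mathcal G\cap\mathcal W$,
\[
\frac{\gamma^2n}{\rho_ur^2}\ge2\Bigl(1+\frac{3\nu}4\Bigr)\log m .
\]
By (A2), each row of the first term in \eqref{split} has norm at most
$1-\gamma$. Given $(X_S,W)$, row $j$ of the second term is centered Gaussian
with covariance $Q_{jj}R^TR/(\lambda n)^2\preceq(\rho_ur^2/n)I_K$. On
$\mathcal G\cap\mathcal W$, a union bound and (F3) with
$a=(1+\nu/2)/(1+3\nu/4)$ therefore give
\[
\PP\bigl[\binf{Z_{S^c}}\ge1\bigm|X_S,W\bigr]
\le m\,\PP\bigl[\chi^2_K\ge2(1+3\nu/4)\log m\bigr]
\le(3+4/\nu)^{K/2}m^{-\nu/2}.
\]
Outside this event, Lemma~\ref{lem:wit}(a) shows that the solution is unique
and vanishes off $S$.

\subsection{Inclusion of the rows in the support}\label{sec:incl}

Let $\Sh=X_S^TX_S/n=A^{1/2}G^TGA^{1/2}$. The definition of $Z_S$ rearranges to
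\begin{equation}\label{three}
\Bh_S-B_S^*=\Sh^{-1}X_S^TW/n-\lambda A^{-1}Z_S-\lambda(\Sh^{-1}-A^{-1})Z_S .
\end{equation}
These three terms match the three terms of \eqref{err}. On $\mathcal G$ we have
\[
\|\Sh^{-1}-A^{-1}\|_2\le\frac{(1-\delta)^{-2}-1}{\Cmin}\le\frac{3\delta}{\Cmin},
\qquad\text{and so}\qquad\|\Sh^{-1}\|_2\le\frac2{\Cmin}.
\]
Since $\|Z_S\|_F\le\sqrt s$, the rows of the third term have norm at most
$3\lambda\delta\sqrt s/\Cmin=6\lambda s/(\Cmin\sqrt n)$. By (A3), the rows of
the second have norm at most $\lambda\Dmax$. Given $X_S$, row $i$ of the first
term is $N(0,\sigma^2(\Sh^{-1})_{ii}I_K/n)$. On $\mathcal G$, the conditional
probability that one of these rows has norm above
$\sigma\sqrt{8K\log s/(\Cmin n)}$ is thus at most
\[
s\,\PP[\chi_K^2\ge4K\log s]\le2^Ks^{1-3K/2}\le(4/s)^{K/2},
\]
by (F3) with $a=3/4$. This proves \eqref{err}. Adding the failure probabilities
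gives \eqref{prob}, which completes part (a) and the last assertion of the
theorem.

Finally, suppose that $\rho_n/\bmin\to0$. Then $\lambda/\bmin\to0$, so the
proviso holds by Lemma~\ref{lem:psi}(b). Once $\rho_n<\bmin$, the bound
\eqref{err} shows that no row of $\Bh_S$ vanishes. This proves part (b).\qed

\section{Proof of Theorem~\ref{thm:two}}\label{sec:two}

We keep the notation $R$, $Z$, $r$ and $G$. Lemma~\ref{lem:wit}(b) and
\eqref{split} hold for all $n$, $s$ and $\lambda>0$, including $s>n$. The next
lemma shows that a large residual forces a false inclusion. It requires none of
(A1)--(A3) or \eqref{conv}.

\begin{lemma}\label{lem:fail}
Let $\eta\in(0,1/2)$ and let $m$ be sufficiently large in terms of $\eta$. On
the event
\begin{equation}\label{big}
n\le2(1-2\eta)^2\rho_\ell\,r^2\log m,
\end{equation}
we have
$\PP[\binf{Z_{S^c}}\le1\mid X_S,W]\le m^{-\eta^2\rho_\ell/\rho_u}$.
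\end{lemma}

\begin{proof}
Condition on $(X_S,W)$, and choose a unit vector $w$ with $\|Rw\|_2=\|R\|_2$.
By \eqref{split}, $(\sqrt n/r)Z_{S^c}w=\mu+g$, where $\mu$ is constant and
$g\sim N(0,Q)$. If $\binf{Z_{S^c}}\le1$, then
\[
\|\mu+g\|_\infty\le\sqrt n/r\le(1-2\eta)\sqrt{2\rho_\ell\log m}.
\]
On the other hand, the symmetry of $g$, the triangle inequality and (F4) give
\[
\EE\|\mu+g\|_\infty
=\tfrac12\EE\bigl[\|g+\mu\|_\infty+\|g-\mu\|_\infty\bigr]
\ge\EE\|g\|_\infty\ge(1-\eta)\sqrt{2\rho_\ell\log m}.
\]
The function $\xi\mapsto\|\mu+Q^{1/2}\xi\|_\infty$ is
$\sqrt{\rho_u}$-Lipschitz. Apply (F1) with $t=\eta\sqrt{2\rho_\ell\log m}$.
\end{proof}

The removal of $\mu$ is an elementary case of the inequality of
\citet{Anderson}. It is the reason that $\gamma$ does not appear in
Theorem~\ref{thm:two}.

To prove the theorem, put $\eta=\nu/8$ and fix deterministic unit vectors $u,v$
with $v^TT^*u=\sqrt\psi$. Since $Gv\sim N(0,I_n/n)$, (F1) shows that
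$\|Gv\|_2\le1+\eta$ with probability at least $1-e^{-n\eta^2/2}$. Suppose that
this holds, and that some solution $\Bh$ has row support in $S$ and
$\binf{\Bh-B^*}\le\varepsilon\bmin$. By Lemma~\ref{lem:wit}(b), its residual is
$R$ and $\binf{Z_{S^c}}\le1$. By \eqref{kkt}, \eqref{dir} and
Lemma~\ref{lem:psi}(a),
\[
\|A^{-1/2}Z_S-T^*\|_2\le2\varepsilon\sqrt{s/\Cmin}\le\eta\sqrt\psi .
\]
Since $A^{-1/2}Z_S=G^TR/(\lambda\sqrt n)$, the Cauchy--Schwarz inequality gives
\[
(1-\eta)\sqrt\psi\le v^TA^{-1/2}Z_Su
=\frac{(Gv)^TRu}{\lambda\sqrt n}\le(1+\eta)\,r .
\]
The hypothesis on $\theta$ implies $n<2(1-4\eta)^2\rho_\ell\psi\log m$. As
$(1-4\eta)(1+\eta)\le(1-2\eta)(1-\eta)$, we conclude that \eqref{big} holds.
The event \eqref{big} is determined by $(X_S,W)$, so by Lemma~\ref{lem:fail} it
occurs together with $\binf{Z_{S^c}}\le1$ with probability at most
$m^{-\eta^2\rho_\ell/\rho_u}$. A solution of the stated kind therefore exists
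with probability at most $e^{-n\eta^2/2}+m^{-\eta^2\rho_\ell/\rho_u}$, as
claimed.\qed

\section{Discussion}

The proof gives the sparsity-overlap function a direct meaning. The penalty
leaves part of the signal unfitted, and $\lambda^2\psi_\lambda$ is the largest
variance, over directions in $\R^K$, of the part left unfitted by the
population solution. An irrelevant covariate enters the model when its chance
correlation with this part exceeds $\lambda$. For strong signals $\psi_\lambda$
is asymptotic to $\psi$, which yields the threshold of OWJ. For rows of size
comparable to $\lambda$ the two may differ, and false inclusions are then
governed by $\psi_\lambda$. For general designs there remains a gap between the
levels $\rho_\ell$ and $\rho_u/\gamma^2$. Closing it would require the actual
mean and covariance in \eqref{split}, in place of worst-case bounds on them.

\appendix

\section{Standard Gaussian inequalities}\label{app:facts}

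Facts (F1) and (F4) can be found in \citet{BLM}, and (F2) is Theorem~II.13 of
\citet{DS}.

\begin{itemize}
\item[(F1)] Let $\xi\sim N(0,I_d)$, let $F$ be $L$-Lipschitz, and let $t\ge0$.
Each of the events $F(\xi)\ge\EE F(\xi)+t$ and $F(\xi)\le\EE F(\xi)-t$ has
probability at most $e^{-t^2/(2L^2)}$. In particular,
$\PP[\|\xi\|_2\ge\sqrt d+t]\le e^{-t^2/2}$.

\item[(F2)] Let $G\in\R^{n\times s}$, $s\le n$, have i.i.d.\ $N(0,1/n)$
entries. With probability at least $1-2e^{-nt^2/2}$, all its singular values
lie within $\sqrt{s/n}+t$ of $1$.

\item[(F3)] For $a\in(0,1)$, we have
$\PP[\chi^2_K\ge x]\le(1-a)^{-K/2}e^{-ax/2}$. This is Markov's inequality for
$e^{a\chi_K^2/2}$.

\item[(F4)] Let $g\in\R^m$ be centered Gaussian with
$\EE(g_i-g_j)^2\ge2\rho$ for all $i\ne j$, and let $\xi\sim N(0,I_m)$. Then
$\EE\max_jg_j\ge\sqrt\rho\,\EE\max_j\xi_j$ (the Sudakov--Fernique inequality).
Moreover, $\EE\max_j\xi_j=(1+o(1))\sqrt{2\log m}$ as $m\to\infty$.
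\end{itemize}

\section{Necessity of the implicit conditions}\label{app:ex}

In these examples $\sigma=1$, $p=2s$, $s\to\infty$, $f(p)=\log p$, and $\Sigma$
is block diagonal with blocks $A$ and $qI_s$. Thus $m=s$, $\gamma=1$ and
$\rho_u=\rho_\ell=q$. In each case (A1)--(A3) and \eqref{upper} hold,
$\lambda\to0$ and $s/n<1/2$. We show that \eqref{big} holds for $\eta=1/100$
with probability tending to one. By Lemmas~\ref{lem:wit}(b)
and~\ref{lem:fail}, with probability tending to one every solution then has a
nonzero row outside $S$.

\begin{example}[Rows of size comparable to $\lambda$]\label{ex:small}
Let $K=2$, $q=1$, $s$ even and $n=\lceil1.7\,s\log s\rceil$. Let $A^{-1}$ be
block diagonal with $s/2$ blocks equal to $J$, and let $V$ consist of $s/2$
stacked copies of $V_0$, where
\[
J=\frac12\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad
V_0=\frac1{\sqrt{10}}\begin{pmatrix}1&3\\1&-3\end{pmatrix}.
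\]
Set $B_S^*=\lambda(V+A^{-1}V)$. The rows of $V$ are unit vectors, so the
optimality condition for \eqref{pop} gives $\bar B=\lambda V$ and $\bar Z=V$.
The rows of $B_S^*$ are $\lambda(3,\pm6)/\sqrt{10}$, so those of $Z^*$ are
$(1,\pm2)/\sqrt5$. Hence
\[
Z^{*T}A^{-1}Z^*=s\operatorname{diag}(0.4,\,0.8),\qquad
\bar Z^TA^{-1}\bar Z=s\operatorname{diag}(0.2,\,0.9).
\]
So $\psi=0.8s$ and $\theta\to17/16>1$, while $\psi_\lambda=0.9s$. Condition
\eqref{conv} holds, and by \eqref{rasym},
$n/(2r^2\log m)\to17/18<0.98^2$ in probability. Thus
Theorem~\ref{thm:one}(a) is false without its proviso.
\end{example}

\begin{example}[Degenerate scalings]\label{ex:conv}
Let $K=1$ and $A=I_s$, so that $\psi=s$. Let all entries of $B_S^*$ equal
$b_n$, where $b_n/\rho_n\to\infty$.

(i) Take $n=s^2$ and $q=(\log p)^2$, so that $\rho_u$ is unbounded. The vectors
$R$ and $W$ have the same component orthogonal to the range of $X_S$, and its
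squared norm is $\chi^2_{n-s}$. Hence $r^2\ge(1+o_P(1))/\lambda^2$, and
$n/(2qr^2\log m)\to0$ in probability.

(ii) Take $n=3s$ and $q=6/(5\log s)$, so that $\theta=\frac54\rho_u$. By
\eqref{three}, the error $\Bh_S-B_S^*$ is bounded by a random variable that
does not depend on $b_n$. If $b_n$ grows fast enough, then $Z_S=Z^*$ with
probability tending to one. In that case $G^TR/(\lambda\sqrt n)=Z^*$, which
forces $r^2\ge Z^{*T}(G^TG)^{-1}Z^*$. The right side has the law of
$sn/\chi^2_{n-s+1}$ \citep[see][Section~2.2]{CR}. Therefore
$n/(2qr^2\log m)\le5/6+o_P(1)$.
\end{example}

\end{document}
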